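\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rem}{\noindent\textbf{Remark.} }

\title{Minimax Zeroth-Order Hessian Approximation:\\
Sharp Rates for Any Number of Queries per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
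Zeroth-Order (ZO) Hessian approximation recovers the curvature of a stochastic objective from $K$ function values. Qiu, Hong, Xu and Shu recently bounded the mean squared Frobenius error of a variance-reduced estimator for this task. Under their assumptions, we determine the smallest error that any adaptive algorithm can achieve, up to absolute constants and jointly in the dimension $d$, the budget, the noise level and all three Lipschitz constants. With a fresh random sample for each query, the characterization holds for every $K$. A randomly rotated interpolation stencil removes one of the two variance terms in the earlier bound, and a lower bound shows that the other is unavoidable. When $m$ queries share each sample, we obtain the rate for every $m$ and all $K\ge 8d^2$. Four regimes appear: the error eventually decays as $K^{-1/3}$ for $m=1$, as $K^{-1/2}$ for $m=2$, and as $K^{-1}$ for $m=3$ and for $m\ge4$, where the last two differ by a power of $d$. We also derive the minimax rate for the regularized inverse of a positive semidefinite Hessian.
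\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free second-order methods need the Hessian of an objective $F(\theta)\triangleq\E_\xi[f(\theta;\xi)]$, but can only observe values of $f$. Many estimators exist, based on simultaneous perturbations \citep{spall}, Stein's identity \citep{bg}, orthogonal frames \citep{fw} or coordinate differences \citep{yu}. Recently, \citet{qiu} combined Gaussian directions with an averaged baseline in an estimator called ZoVH. Their bias-variance bound (Thm.~4.8 of that paper) is the basis of their guarantees for the inverse Hessian. Appx.~\ref{app:related} reviews this literature.

These results bound the error of particular estimators. Sharp lower bounds are now available for strongly convex ZO optimization \citep{yu,loginov,zhang} and for gradient estimation \citep{hong}, but we know of none for the Hessian that is sharp in the dimension. It has therefore been unclear which terms in the known bounds belong to the problem and which to the estimator. It has also been unclear how much is gained by evaluating several points on the same sample $\xi$.

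The \textbf{first} contribution of this paper is the minimax error when each query has its own sample, for every budget $K$ (Thm.~\ref{thm:one}). The upper bound comes from quadratic interpolation on a randomly rotated spherical stencil. Up to constants, it deletes the term involving the Lipschitz constant of $f$ from the bound of \citet{qiu} (Thm.~\ref{thm:bv}). It is smaller by a factor $d^{4/3}$ than the squared error bounds of \citet{yu} and \citet{hong}.

The \textbf{second} contribution is the minimax error when $m$ queries share a sample, for every $m$ (Thm.~\ref{thm:multi}). A second, a third and a fourth point each remove one more component of the noise: its value, its gradient, and the trace of its Hessian. The lower bounds show that fewer points cannot do this, and that points beyond the fourth bring no further gain.

The \textbf{third} contribution carries both results over to the regularized inverse Hessian (Thm.~\ref{thm:inv}).

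\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem Setup.}
Let $d\ge2$. We estimate $H\triangleq\nabla^2F(\theta)$ at a given point, which we translate to $\theta=0$. Fix $L_0,L_1,L_2>0$ and $\sigma\ge0$. An \emph{instance} consists of a function $f$ and a law for $\xi$ that satisfy the two assumptions of \citet{qiu}.

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
For every $\xi$, the function $f(\cdot;\xi)$ is $L_0$-Lipschitz on $\R^d$, its gradient is $L_1$-Lipschitz, and its Hessian is $L_2$-Lipschitz in the Frobenius norm.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
The noise $\eta(x)\triangleq f(x;\xi)-F(x)$ satisfies $\E[\eta(x)^2]\le\sigma^2$ for all $x$.
\end{assumption}

\paragraph{Feedback Model.}
An algorithm with \emph{$m$-point feedback} runs for $N$ rounds and makes $K=Nm$ queries. In round $t$ it chooses $m$ points of $\R^d$, using the earlier rounds and its own randomness. It then observes $f(\cdot;\xi_t)$ at these points, where $\xi_1,\dots,\xi_N$ are independent copies of $\xi$. The algorithm knows $L_0,L_1,L_2,\sigma$. The minimax error is
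\[
\risk_m(K)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\norm{\hH-H}_F^2 .
\]

\paragraph{Notations.}
We write $\norm{\cdot}$ for Euclidean and operator norms, and $\Sym$ for the symmetric matrices with the Frobenius inner product. The vector $v$ is uniform on the unit sphere. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. Put
\[
p\triangleq\frac{d(d+1)}2,\qquad n\triangleq\frac{(d+1)(d+2)}2,\qquad \tau\triangleq\frac{d^2}{K}.
\]
All rates are expressed through the scales
\[
D_0\triangleq\sqrt d\,L_0L_2,\qquad D_1\triangleq dL_1^2,\qquad
D_\sigma\triangleq(d^2\sigma^2L_2^4)^{1/3},\qquad D\triangleq\min\{D_0,D_1\}.
\]

\paragraph{Existing Error Bounds.}
For Gaussian smoothing with radius $\mu$, the bound of \citet[Thm.~4.8]{qiu} is
\begin{equation}\label{eq:source}
\frac{Kd(d+2)\big(\sigma^2+4L_0^2\mu^2(d+2)\big)}{(K-1)^2\mu^4}+L_2^2\mu^2d .
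\end{equation}
Its proof treats the $K$ summands of the estimator as independent, so we read it as a result for $m=1$. At the best $\mu$ it is of order
\begin{equation}\label{eq:source-opt}
D_\sigma\tau^{1/3}+\sqrt d\,D_0\,\tau^{1/2}.
\end{equation}
The coordinate estimator of \citet[Thm.~4.3]{yu} has no dependence on $L_0$, but its optimized squared error bound is of order $d^{4/3}D_\sigma\tau^{1/3}$. The Hessian step of \citet{hong} has the same rate.

\section{ZO Hessian Approximation on a Sphere}\label{sec:sphere}

This section explains why queries should lie on a common sphere (Sec.~\ref{sec:remainder}). It then measures the components of the noise that a shared sample can cancel (Sec.~\ref{sec:scales}).

\subsection{The Taylor Remainder}\label{sec:remainder}

For a $C^2$ function $g$, let $\tilde g(x)\triangleq g(x)-g(0)-\nabla g(0)^\top x-\frac12x^\top\nabla^2g(0)x$. A stencil that is exact on quadratics incurs bias only through $\tilde g$.

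\begin{lemma}[Remainder on a Sphere]\label{lem:rem}
If $\nabla^2g$ is $L$-Lipschitz in the Frobenius norm, then for all $r>0$,
\[
|\E_v\,\tilde g(rv)|\le\frac{Lr^3}{3\sqrt d},\qquad
\Var_v\,\tilde g(rv)\le\frac{9L^2r^6}{2d^2}.
\]
\end{lemma}
\rem See Appx.~\ref{app:rem} for the proof. Pointwise, the remainder can be of order $Lr^3$. Its fluctuation over the sphere is smaller by a factor $d$, which exactly pays for the $d^2$ entries of the Hessian. The mean is not this small, so each off-diagonal entry should use weights that sum to zero on the sphere.

\subsection{Scales of the Signal and the Noise}\label{sec:scales}

Define
\[
D_g\triangleq\min\{D_0,\ D_\sigma,\ D_1^{1/4}D_\sigma^{3/4}\},\qquad
D_t\triangleq\min\{dD,\ d^{2/3}D_\sigma\},\qquad
D_h\triangleq\min\{D,\ D_\sigma\}.
\]
Note that $D_h\le\min\{D_g,D_t\}$. The subscripts stand for gradient, trace and Hessian.

\begin{lemma}[Signal and Noise Scales]\label{lem:scales}
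Every instance satisfies $\norm{H}_F^2\lesssim D$ and
\[
dL_2^2\,\E\norm{\nabla\eta(0)}^2\lesssim D_g^2,\qquad
\E\big(\tr\nabla^2\eta(0)\big)^2\lesssim D_t,\qquad
\E\norm{\nabla^2\eta(0)}_F^2\lesssim D_h .
\]
\end{lemma}
\rem Appx.~\ref{app:scales} contains the proof. In particular, the output $\hH=0$ has error $O(D)$.

\section{Minimax Hessian Approximation}\label{sec:main}

We define the estimators in Sec.~\ref{sec:est} and establish their optimality in Sec.~\ref{sec:theory}.

\subsection{Hessian Approximation}\label{sec:est}

Let $U=[u_1,\dots,u_d]$ be a Haar-distributed orthogonal matrix, and put $x_{ij}\triangleq r(u_i+u_j)/\sqrt2$. The stencil consists of the $n$ points $0$, $\pm ru_i$ and $x_{ij}$ for $i<j$. Each nonzero point is uniform on the sphere of radius $r$. With $c_\pm\triangleq\frac14\pm\frac1{2\sqrt2}$, define $S[g]\in\Sym$ by
\begin{equation}\label{eq:stencil}
S_{ii}[g]\triangleq\frac1{r^2}\sum_{\pm}\big(g(\pm ru_i)-g(0)\big),\qquad
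S_{ij}[g]\triangleq\frac2{r^2}\sum_{l\in\{i,j\}}\sum_\pm c_\pm\big(g(x_{ij})-g(\pm ru_l)\big).
\end{equation}
Since $c_++c_-=1/2$ and $c_+-c_-=1/\sqrt2$, substitution gives $S[g]=U^\top\nabla^2g(0)U$ for every quadratic $g$.

\begin{definition}[Rotated Interpolation]\label{def:one}
For $m=1$ and $K\ge n$, query each stencil point $M=\lfloor K/n\rfloor$ times. Let $\bar f$ denote the averages, and return $\hH\triangleq US[\bar f]U^\top$.
\end{definition}

\begin{definition}[Shared-Sample Estimators]\label{def:multi}
Let $K\ge8d^2$. Each quantity listed below is evaluated for $g=f(\cdot;\xi_t)$ within one round, and is averaged over $M$ distinct rounds.
\begin{itemize}
\item[(I)] \textbf{Two points.} Use the $2d^2$ differences in \eqref{eq:stencil}, with $M=\lfloor N/(2d^2)\rfloor$. Form $S$ and return $USU^\top$.
\item[(II)] \textbf{Three points.} Use $T(u)\triangleq(g(ru)+g(-ru)-2g(0))/r^2$ for the $d^2$ directions $u_i$ and $(u_i\pm u_j)/\sqrt2$, $i<j$, with $M=\lfloor N/d^2\rfloor$. Return $USU^\top$, where now
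\[
S_{ii}=T(u_i),\qquad S_{ij}=S_{ji}=\tfrac12T\big(\tfrac{u_i+u_j}{\sqrt2}\big)-\tfrac12T\big(\tfrac{u_i-u_j}{\sqrt2}\big).
\]
\item[(III)] \textbf{Four or more points.} Estimate $H_{ij}$ by $(g(re_i+re_j)-g(re_i)-g(re_j)+g(0))/r^2$. Cycle through the $p$ pairs $i\le j$, treating $J=\min\{\lfloor m/4\rfloor,p\}$ pairs per round, with $M=\lfloor NJ/p\rfloor$.
\end{itemize}
\end{definition}
\rem The differences in (II) and (III) are classical, and so is their $1/K$ variance under common random numbers. For these two schemes, the new content is the exact dependence on the parameters and the proof of optimality.

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Bias-Variance Decomposition]\label{thm:bv}
Suppose only that $\nabla^2F$ is $L_2$-Lipschitz in the Frobenius norm and that Assump.~\ref{as:var} holds. The estimator of Def.~\ref{def:one} satisfies
\[
\E\norm{\hH-H}_F^2\le\frac{7d^2\sigma^2}{Mr^4}+106\,L_2^2r^2 .
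\]
For $r=\mu\sqrt d$, this is at most $21d^2\sigma^2/(K\mu^4)+106\,L_2^2\mu^2d$.
\end{theorem}
\rem We prove this in Appx.~\ref{app:bv}. The term of order $d^3L_0^2/(K\mu^2)$ in \eqref{eq:source} has disappeared. When $\sigma=0$, for example, \eqref{eq:source} requires order $d^4L_0^2L_2^2\eps^{-4}$ queries to guarantee error $\eps^2$, whereas Thm.~\ref{thm:bv} requires $n$.

\begin{theorem}[Minimax Error, One-Point Feedback]\label{thm:one}
Let $\rho_1\triangleq\min\{D,D_\sigma\tau^{1/3}\}$. For every $K\ge1$,
\[
\risk_1(K)\asymp D\Big(1-\frac Kn\Big)_++\rho_1 .
\]
Moreover, $\risk_m(K)\gtrsim D(1-K/n)_+$ for every $m$, even when $\sigma=0$.
\end{theorem}
\rem The proof occupies Appx.~\ref{app:one}. It shows that the first term of \eqref{eq:source-opt}, namely $(d^4\sigma^2L_2^4/K)^{1/3}$, is necessary whenever it is below $D$. Hence \eqref{eq:source-opt} is already optimal when that term dominates and is below $D$. With $K\le n/2$ queries, no algorithm improves on $\hH=0$ by more than a constant factor in the worst case.

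\begin{theorem}[Minimax Error, Multi-Point Feedback]\label{thm:multi}
If $K=Nm\ge8d^2$, then $\risk_m(K)\asymp\rho_m$, where
\[
\rho_m\triangleq
\begin{cases}
\min\{D,\ D_\sigma\tau^{1/3}\}, & m=1,\\
\min\{D,\ D_g\tau^{1/2}\}, & m=2,\\
\min\{D,\ D_g\tau^{1/2},\ D_t\tau\}, & m=3,\\
D_h\max\{\tau,\ 1/N\}, & m\ge4.
\end{cases}
\]
\end{theorem}
\rem See Appx.~\ref{app:multi} for the proof. Already for $m=2$, the rate is smaller than \eqref{eq:source-opt} by a factor of at least $\sqrt d$. For $L_0=L_1=L_2=\sigma=1$, the bound \eqref{eq:source-opt} equals $(d^4/K)^{1/3}+(d^4/K)^{1/2}$, while
\[
\rho_2=\sqrt{\frac{d^3}K},\qquad
\rho_3=\min\Big\{\sqrt{\frac{d^3}K},\ \frac{d^{10/3}}K\Big\},\qquad
\rho_m=\frac{d^{5/2}}K\quad(4\le m\le d^2).
\]
In this example a third point is of no use until $K$ reaches order $d^{11/3}$. The case $N=1$ shows that if all queries share one sample and $\sigma>0$, the minimax error does not tend to zero.

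\section{Minimax Inverse Hessian Approximation}\label{sec:inv}

We now estimate $(H+\lambda I)^{-1}$ for $\lambda>0$, given a number $\omega>0$ with $H+\lambda I\succeq\omega I$.

\begin{definition}[Clipped Inverse]\label{def:inv}
Given $\hH\in\Sym$, raise every eigenvalue of $\hH+\lambda I$ that is below $\omega$ to $\omega$. Let $\widehat P$ be the inverse of the result.
\end{definition}

\begin{theorem}[Error of the Inverse Hessian]\label{thm:inv}
The clipped inverse satisfies
\[
\norm{\widehat P-(H+\lambda I)^{-1}}_F^2\le\omega^{-4}\min\big\{d\omega^2,\ \norm{\hH-H}_F^2\big\}.
\]
For $K\ge8d^2$, the minimax mean squared Frobenius error for $(H+\lambda I)^{-1}$ over the instances with $H\succeq0$ is of order $\lambda^{-4}\min\{d\lambda^2,\rho_m\}$.
\end{theorem}
\rem Appx.~\ref{app:inv} gives the proof. Eigenvalue clipping is standard and is also used by \citet{yu}. The bound of \citet[Thm.~5.2]{qiu} multiplies \eqref{eq:source} by an extra factor $d$, and assumes orthogonal directions and a non-singularity condition on the observed values. Thm.~\ref{thm:inv} has none of these, but it uses a known $\omega$.

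\section{Conclusion}

We have determined the minimax error of ZO Hessian approximation under the assumptions of \citet{qiu}, for every budget with one-point feedback, and for $K\le n/2$ or $K\ge8d^2$ with multi-point feedback. For $m\ge2$ we leave open the transition between these two budgets, which differ by a factor of less than $32$. The results are worst-case statements about the full matrix. They do not address structured Hessians, the inverse Hessian-gradient product, or the convergence of optimizers that use a few queries per step.

\begin{thebibliography}{99}
\bibitem[Agarwal et al.(2010)]{adx} A.~Agarwal, O.~Dekel and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{Proc. COLT}, 2010.
\bibitem[Alabdulkareem and Honorio(2020)]{ah} A.~Alabdulkareem and J.~Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.
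\bibitem[Balasubramanian and Ghadimi(2022)]{bg} K.~Balasubramanian and S.~Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. \emph{Found. Comput. Math.}, 22:35--76, 2022.
\bibitem[Bobkov et al.(2017)]{bcg} S.~Bobkov, G.~Chistyakov and F.~G\"otze. Second-order concentration on the sphere. \emph{Commun. Contemp. Math.}, 19, 2017.
\bibitem[Conn et al.(2009)]{csv} A.~Conn, K.~Scheinberg and L.~Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem[Douglas(1966)]{douglas} R.~Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.
\bibitem[Duchi et al.(2015)]{duchi} J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61:2788--2806, 2015.
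\bibitem[Feng and Wang(2023)]{fw} Y.~Feng and T.~Wang. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. \emph{Inf. Inference}, 12:1514--1545, 2023.
\bibitem[Gill and Levit(1995)]{gl} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Hare et al.(2020)]{hare} W.~Hare, G.~Jarry-Bolduc and C.~Planiden. Hessian approximations. arXiv:2011.02584, 2020.
\bibitem[Hong et al.(2026)]{hong} M.~Hong, J.~D.~Lee and Q.~Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.
\bibitem[Ji et al.(2026)]{ji} S.~Ji, M.~Li and Z.~Song. A formal kinetic theory for zeroth-order Newton dynamics: Stein-corrected Hessian estimation and curvature-variance trade-offs. arXiv:2607.22567, 2026.
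\bibitem[Lam et al.(2020)]{lam} H.~Lam, H.~Li and X.~Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.
\bibitem[Loginov et al.(2026)]{loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
\bibitem[Qiu et al.(2026)]{qiu} J.~Qiu, Z.~Hong, R.~Xu and Y.~Shu. Revisiting zeroth-order Hessian approximation: a single-step policy optimization lens. In \emph{Proc. ICML}, 2026. arXiv:2605.30960.
\bibitem[Spall(2000)]{spall} J.~Spall. Adaptive stochastic approximation by the simultaneous perturbation method. \emph{IEEE Trans. Automat. Control}, 45:1839--1853, 2000.
\bibitem[Traub et al.(1988)]{tww} J.~Traub, G.~Wasilkowski and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
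\bibitem[Wang et al.(2024)]{wwy} T.~Wang, Z.~Wang and J.~Yu. Zeroth-order low-rank Hessian estimation via matrix recovery. arXiv:2402.05385, 2024.
\bibitem[Yu et al.(2024)]{yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei and J.~D.~Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617, 2024.
\bibitem[Zhang et al.(2026)]{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Derivative-Free Hessian Approximation.}
Quadratic interpolation on $n$ points is classical \citep{csv,hare}. Randomized estimators with a few queries per sample were developed by \citet{spall} and \citet{bg}, and \citet{ji} compute how observation noise enters the Gaussian estimator. \citet{fw} use random orthogonal frames to reduce the variance of Hessian estimators, in an analysis with exact values and higher-order smoothness. We take the idea of a random frame from them. Low-rank Hessians can be recovered from fewer queries \citep{wwy}. The closest works are \citet{qiu}, whose assumptions and loss we adopt, and \citet{yu}. The divergence theorem step in Lem.~\ref{lem:rem} follows the gradient bias analysis of \citet{yu}. Applying the Poincar\'e inequality twice is the method of second-order concentration \citep{bcg}.

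\paragraph{Lower Bounds in Zeroth-Order Problems.}
Multi-point feedback goes back to \citet{adx}, and \citet{duchi} found optimal two-point rates for convex optimization. Lower bounds for gradient estimation appear in \citet{ah}, \citet{lam} and \citet{hong}. \citet{loginov} and \citet{zhang} obtain the sharp dimension dependence for highly smooth strongly convex optimization. The former combine random frames, the spherical Poincar\'e inequality and dense hard instances, as we do for the Hessian. Our lower bounds use the van Trees inequality \citep{gl}, the factorization lemma of \citet{douglas}, and Gaussian conditioning under adaptive linear measurements \citep{tww}. We derive the forms we need below.

\section{Proofs}

\subsection{Useful Lemmas}\label{app:useful}

Call a function \emph{regular} if it satisfies Assump.~\ref{as:lip} with constants $O(L_0)$, $O(L_1)$, $O(L_2)$. For a lower bound, it suffices to use regular sample functions with variance $O(\sigma^2)$. Multiplying them by a small absolute constant gives valid instances and changes the error by a constant factor.

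Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and put $\varphi(x)\triangleq\psi(\norm x^2)$. Define the increasing function
\[
\Lambda(R)\triangleq\min\{L_0R,\ L_1R^2,\ L_2R^3/\sqrt d\}.
\]
If $0<\eps^2\le D$ and $r=\eps/L_2$, then substitution gives, for all $h>0$,
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\frac{\eps r^2}{\sqrt d},\qquad
\Lambda(hr)=\Lambda(r)\min\Big\{\frac{hD_0}{\eps^2},\ \frac{h^2\sqrt{D_1}}{\eps},\ h^3\Big\}.
\end{equation}

\begin{lemma}[Localized Polynomials]\label{lem:bump}
Let $q$ be a polynomial of degree at most $3$ whose symmetric coefficient tensors have operator norms $O(\Lambda(R))$. Then $g(x)=\varphi(x/R)q(x/R)$ is regular.
\end{lemma}
\begin{proof}
On the ball of radius $2$, the derivatives of orders $0$ to $3$ have operator norm $O(1)$ for $\varphi$ and $O(\Lambda(R))$ for $q$. The product rule gives $\norm{\nabla^jg}\lesssim\Lambda(R)R^{-j}$ for $j=1,2,3$. Finally, $\norm B_F\le\sqrt d\norm B$ for $B\in\Sym$.
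\end{proof}

\begin{lemma}[Gaussian Tensors]\label{lem:tail}
A standard Gaussian element $G$ of the space of symmetric tensors of a given order $j\le3$ on $\R^d$ satisfies $\Pr(\norm G>t)\le2\cdot13^{3d}e^{-t^2/8}$.
\end{lemma}
\begin{proof}
Take a $1/6$-net of the unit sphere with at most $13^d$ points. Then $\norm G$ is at most twice the maximum of $|G[w_1,\dots,w_j]|$ over net points. Each $G[w_1,\dots,w_j]$ is centered Gaussian with variance at most $1$. Apply a union bound.
\end{proof}

Assump.~\ref{as:lip} must hold for every sample, so we need bounded substitutes for Gaussians.

\begin{lemma}[Truncated Gaussians]\label{lem:trunc}
On each of $\R$, $\R^d$ and $\Sym$ there is a compactly supported, even, Lipschitz density $\pi$ with covariance $\preceq2I$, whose score $\nabla\log\pi$ has mean zero and covariance $\preceq18I$. On its support, $|z|\lesssim1$ in the first case and $\norm z\lesssim\sqrt d$ in the other two.
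\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian density. Choose a ball $\mathcal C=\{\norm z\le t\}$ of Gaussian measure at least $1/2$, with $t\lesssim1$ or $t\lesssim\sqrt d$ respectively (Lem.~\ref{lem:tail}). Let $\chi(z)=(1-\operatorname{dist}(z,\mathcal C))_+$, with the Euclidean or Frobenius distance, and take $\pi\propto\chi^2\gamma$. Then $\pi\le2\gamma$, which bounds the covariance. The score is odd, and for a unit vector $e$,
\[
\E(\partial_e\log\pi)^2\le2\int\big(2\partial_e\chi-\chi\langle z,e\rangle\big)^2\gamma\le2(2+1)^2 .\qedhere
\]
\end{proof}

All noisy lower bounds use the following family. Let $0<\eps^2\le D$, $r=\eps/L_2$ and $0<\alpha\le\eps/d$. Draw $A=\alpha Z$, where $Z$ is a truncated Gaussian on $\Sym$. Let $\xi$ consist of independent truncated Gaussian blocks, and let $\Psi$ be a continuous map from $\R^d$ to the space of $\xi$. Put
\begin{equation}\label{eq:family}
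f_A(x;\xi)\triangleq\langle A,\Phi(x)\rangle+\langle\xi,\Psi(x)\rangle,\qquad
\Phi(x)\triangleq\tfrac12\varphi(x/r)\,xx^\top .
\end{equation}
The target Hessian is $A$, and the variance at $x$ is at most $2\norm{\Psi(x)}^2$, with the Frobenius norm on matrix blocks. The first summand is regular by Lem.~\ref{lem:bump}, because $\norm Ar^2\lesssim\Lambda(r)$. The product rule also gives
\begin{equation}\label{eq:Phi}
\norm{\Phi(x)}_F\lesssim r^2,\qquad \norm{\partial_e\Phi(x)}_F\lesssim r,\qquad \norm{\partial_e^2\Phi(x)}_F\lesssim1\qquad(\norm e=1).
\end{equation}

\begin{lemma}[Masking]\label{lem:mask}
Suppose that for all $x_1,\dots,x_m\in\R^d$ and $a_1,\dots,a_m\in\R$,
\begin{equation}\label{eq:mask}
\Big\lVert\sum_ia_i\Phi(x_i)\Big\rVert_F\le\kappa\,\Big\lVert\sum_ia_i\Psi(x_i)\Big\rVert .
\end{equation}
Then every algorithm with $N$ rounds of $m$-point feedback on \eqref{eq:family} satisfies
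\[
\E\norm{\hH-A}_F^2\gtrsim\min\Big\{d^2\alpha^2,\ \frac{d^4}{N\min\{m,p\}\kappa^2}\Big\}.
\]
\end{lemma}
\begin{proof}
Condition on the randomness of the algorithm, and assume without loss that $\hH\in\Sym$. For a tuple $X$ of query points, write the observations as $\Phi_XA+\Psi_X\xi\in\R^m$, where $\Phi_X$ and $\Psi_X$ are linear maps. Condition \eqref{eq:mask} says $\norm{\Phi_X^*a}_F\le\kappa\norm{\Psi_X^*a}$, so the range of $\Phi_X$ lies in that of $\Psi_X$. Define $T_X\triangleq\Psi_X^+\Phi_X$ using the pseudoinverse. Then $\Psi_XT_X=\Phi_X$ and
\[
\norm{T_X^*w}_F\le\kappa\norm{\Psi_X^*(\Psi_X^*)^+w}\le\kappa\norm w .
\]
The rank of $T_X$ is at most $\min\{m,p\}$, so $\norm{T_X}_F^2\le\min\{m,p\}\kappa^2$.

Let $T_t$ be this map in round $t$, and put $z_t\triangleq\xi_t+T_tA$. The observations of that round are $\Psi_Xz_t$. Hence $T_t$ is a function of $z_1,\dots,z_{t-1}$, and $\hH$ is a function of $z=(z_1,\dots,z_N)$. With $\pi_A$ and $\pi_\xi$ the densities of $A$ and $\xi$, the joint density is
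\[
P(A,z)=\pi_A(A)\prod_t\pi_\xi(z_t-T_tA).
\]
For fixed $z$, it is Lipschitz and compactly supported in $A$. Integration by parts in $A$ gives $\E\langle\hH-A,\nabla_A\log P\rangle=p$. Moreover, almost surely,
\[
\nabla_A\log P=\nabla\log\pi_A(A)-\sum_tT_t^*\nabla\log\pi_\xi(\xi_t).
\]
The $t$-th summand has mean zero given $A$ and the earlier rounds, so all terms are orthogonal. By Lem.~\ref{lem:trunc} and the Cauchy--Schwarz inequality,
\[
p^2\le18\big(p/\alpha^2+N\min\{m,p\}\kappa^2\big)\,\E\norm{\hH-A}_F^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lem.~\ref{lem:rem}}\label{app:rem}
\begin{proof}
Mollification preserves the Lipschitz bound and converges locally uniformly in $C^2$, so we may assume that $g$ is smooth. Let $w$ be uniform in the unit ball. The divergence theorem and the Poincar\'e inequality on the sphere give, for smooth $h$,
\begin{equation}\label{eq:tools}
\frac{\mathrm d}{\mathrm dt}\E\,h(tv)=\frac td\,\E\,\Delta h(tw),\qquad
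\Var h(rv)\le\frac{r^2}{d-1}\E\norm{\nabla h(rv)}^2\le\frac{2r^2}d\E\norm{\nabla h(rv)}^2 .
\end{equation}
The function $\Delta\tilde g$ vanishes at $0$ and is $\sqrt dL$-Lipschitz. Integrating the identity with $h=\tilde g$ gives the first claim. Integrating it with $h=\partial_e\tilde g$, for each unit vector $e$, gives $\norm{\E\nabla\tilde g(rv)}\le Lr^2/(2\sqrt d)$. Now apply the inequality to each coordinate of $\nabla\tilde g$. Since $\norm{\nabla^2\tilde g(rv)}_F\le Lr$,
\[
\E\norm{\nabla\tilde g(rv)}^2\le\frac{2L^2r^4}d+\frac{L^2r^4}{4d}=\frac{9L^2r^4}{4d}.
\]
One more application, with $h=\tilde g$, gives the second claim.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:scales}}\label{app:scales}
\begin{proof}
Let $g$ be $F$ or $\eta$. Both satisfy Assump.~\ref{as:lip} with doubled constants. Write $b=\nabla g(0)$ and $B=\nabla^2g(0)$, and let $B^\circ$ be the traceless part of $B$. We have $\norm B_F^2=\norm{B^\circ}_F^2+(\tr B)^2/d$ and
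\begin{equation}\label{eq:moments}
\E(b^\top v)^2=\frac{\norm b^2}d,\qquad \E\,v^\top Bv=\frac{\tr B}d,\qquad
\E(v^\top Bv)^2=\frac{2\norm B_F^2+(\tr B)^2}{d(d+2)} .
\end{equation}
The linear and quadratic terms are uncorrelated. By Lem.~\ref{lem:rem}, for all $r>0$,
\begin{align}
\frac{r^2\norm b^2}d+\frac{r^4\norm{B^\circ}_F^2}{d^2}&\lesssim\Var_vg(rv)+\frac{L_2^2r^6}{d^2},\label{eq:a}\\
\frac{r^4(\tr B)^2}{d^2}&\lesssim\big(\E_vg(rv)-g(0)\big)^2+\frac{L_2^2r^6}d.\label{eq:b}
\end{align}
By \eqref{eq:tools}, $\Var_vg(rv)\lesssim L_0^2r^2/d$. Also $|\E_vg(rv)-g(0)|\lesssim L_0r$. Thus $\norm B_F^2\lesssim dL_0^2/r^2+L_2^2r^2$, whose infimum over $r$ is $2D_0$. Since also $\norm B_F^2\le d\norm B^2\lesssim D_1$, we obtain $\norm B_F^2\lesssim D$ and $(\tr B)^2\lesssim dD$.

For $g=\eta$, the first terms on the right of \eqref{eq:a} and \eqref{eq:b} have expectation $O(\sigma^2)$. Hence
\begin{gather*}
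\E\norm B_F^2\lesssim\inf_r\Big(\frac{d^2\sigma^2}{r^4}+L_2^2r^2\Big)\asymp D_\sigma,\qquad
\E(\tr B)^2\lesssim\inf_r\Big(\frac{d^2\sigma^2}{r^4}+dL_2^2r^2\Big)\asymp d^{2/3}D_\sigma,\\
\E\norm b^2\lesssim\inf_r\Big(\frac{d\sigma^2}{r^2}+\frac{L_2^2r^4}d\Big)\asymp\frac{D_\sigma^2}{dL_2^2}.
\end{gather*}
The gradient of $\eta(x)-b^\top x$ has norm at most $2L_1r$ on the sphere of radius $r$. By \eqref{eq:tools}, $r^2\norm b^2/d\lesssim\Var_v\eta(rv)+L_1^2r^4/d$, and so
\[
\E\norm b^2\lesssim\inf_r\Big(\frac{d\sigma^2}{r^2}+L_1^2r^2\Big)\asymp\sqrt d\,\sigma L_1=\frac{D_1^{1/2}D_\sigma^{3/2}}{dL_2^2}.
\]
Finally, $\norm b^2\le4L_0^2=4D_0^2/(dL_2^2)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:bv}}\label{app:bv}
\begin{proof}
Given $U$, the matrix $S[\bar f]$ has mean $S[F]=U^\top HU+S[\tilde F]$, and the averages at distinct points are independent. A diagonal entry has weights $r^{-2}(1,1,-2)$. An off-diagonal entry has weights $2r^{-2}(1,-c_+,-c_+,-c_-,-c_-)$. The sums of their squares are $6r^{-4}$ and $7r^{-4}$. The total conditional variance is therefore at most $7d^2\sigma^2/(Mr^4)$.

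The off-diagonal weights sum to zero, so we may subtract $\E_v\tilde F(rv)$ from the five values. Their absolute values sum to $2(1+\sqrt2)r^{-2}$. Minkowski's inequality and Lem.~\ref{lem:rem} give
\[
\E\,S_{ij}[\tilde F]^2\le18(1+\sqrt2)^2\frac{L_2^2r^2}{d^2}\le\frac{105L_2^2r^2}{d^2},\qquad
\E\,S_{ii}[\tilde F]^2\le\Big(\frac4{9d}+\frac{18}{d^2}\Big)L_2^2r^2 .
\]
Summing over the $d(d-1)$ off-diagonal and $d$ diagonal entries yields
\begin{equation}\label{eq:bias}
\E\norm{S[\tilde F]}_F^2\le106L_2^2r^2 .
\end{equation}
The last claim follows from $M\ge K/(2n)\ge K/(3d^2)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:one}}\label{app:one}
\begin{proof}
\textbf{Upper bound.}
The zero estimator has error $O(D)$, so it suffices to achieve $O(D(1-K/n)_++D_\sigma\tau^{1/3})$. For $K\ge n$, apply Thm.~\ref{thm:bv} with $L_2^2r^2=D_\sigma\tau^{1/3}$. Here and below, we let $r\to0$ if $\sigma=0$. For $K\le2d+1$, we have $1-K/n\ge1/6$, and the zero estimator suffices.

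For $2d+1<K<n$, take $M=1$. Omit a uniformly random set of $n-K$ of the points $x_{ij}$, and set the corresponding entries of $S$ to zero. The other entries are unaffected. The omitted ones contribute at most $\frac{2(n-K)}{d(d-1)}\norm H_F^2\lesssim D(1-K/n)$ to the error. Since $\tau\ge2/3$, the choice $L_2^2r^2=D_\sigma$ completes the bound.

\medskip\noindent\textbf{Lower bound $\rho_1$.}
Assume $\sigma>0$. In \eqref{eq:family}, take $\eps^2=\rho_1$, $\alpha=\eps/d$, and the constant scalar $\Psi\equiv\sigma$ with $\xi\in\R$. By \eqref{eq:Phi}, condition \eqref{eq:mask} holds for $m=1$ with $\kappa\lesssim r^2/\sigma$. Then
\[
\frac{d^4}{K\kappa^2}\gtrsim\frac{d^4\sigma^2L_2^4}{K\eps^4}=\frac{D_\sigma^3\tau}{\eps^4}\ge\eps^2,
\]
and Lem.~\ref{lem:mask} gives $\risk_1(K)\gtrsim\rho_1$.

\medskip\noindent\textbf{Lower bound $D(1-K/n)_+$.}
Let $\ell\triangleq n-K\ge1$. We use exact values and allow each query to depend on all earlier ones, which covers every $m$. Consider the cubic polynomials
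\[
q(y)=c+b^\top y+y^\top Ay+T[y,y,y],\qquad \norm q^2\triangleq c^2+\norm b^2+\norm A_F^2+\norm T_F^2,
\]
with $A$ and $T$ symmetric. Let $q$ be standard Gaussian in this space. With $\eps^2=D$ and $r=\eps/L_2$, put $F_q(x)\triangleq(\eps r^2/d)\,\varphi(x/r)\,q(x/r)$. Its Hessian at $0$ is $2\eps A/d$.

Queries with $\norm x\ge2r$ return zero. We may therefore assume that the algorithm observes $q$ at points $y_1,\dots,y_K$ of norm at most $2$, and we condition on its randomness. Given the past, each query is a fixed linear functional of a Gaussian vector. By induction, the posterior of $q$ is Gaussian, and its covariance is the orthogonal projection onto $\mathcal N\triangleq\{q:q(y_1)=\dots=q(y_K)=0\}$. Suppose that $\norm A_F\ge\delta\norm q$ on a subspace $W\subset\mathcal N$. Summing over an orthonormal basis of $W$ shows that the total posterior variance of $A$ is at least $\delta^2\dim W$.

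We find such a subspace with $\delta\gtrsim1$ and $\dim W\ge\ell/3$. Let $\mathcal N_2\subset\mathcal N$ consist of the polynomials of degree at most $2$, so that $\dim\mathcal N_2\ge\ell$. On $\mathcal N_2$, the equation $q(y_1)=0$ gives $|c|\le2\norm b+4\norm A_F$, and hence $\norm q\lesssim\norm b+\norm A_F$.
\begin{itemize}
\item If $\ell\ge2(d+1)$, take $W=\{q\in\mathcal N_2:c=0,\ b=0\}$. Its dimension is at least $\ell/2$.
\item If $\norm b\le\norm A_F$ on all of $\mathcal N_2$, take $W=\mathcal N_2$.
\item Otherwise $\ell<3d$, and some $q_0\in\mathcal N_2$ has $\norm{b_0}>\norm{A_0}_F$. Take $W=\{(h^\top y)\,q_0(y):h\in\R^d\}$, of dimension $d$. The quadratic coefficient of such a product is $(hb_0^\top+b_0h^\top)/2$, with Frobenius norm at least $\norm h\norm{b_0}/\sqrt2$. Symmetrization does not increase norms, so the product has norm at most $\norm h\norm{q_0}\lesssim\norm h\norm{b_0}$.
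\end{itemize}
Thus every estimator of $A$ has mean squared error at least $c_1\ell$, for an absolute constant $c_1>0$.

Let $\mathcal G$ be the event that $c,b,A,T$ all have operator norm at most $C\sqrt d$. On $\mathcal G$, the function $F_q$ is regular by \eqref{eq:Lambda} and Lem.~\ref{lem:bump}, and $\norm A_F\le Cd$. Project the estimator of $A$ onto the Frobenius ball of radius $Cd$. This does not increase its error on $\mathcal G$. By the Cauchy--Schwarz inequality and Lem.~\ref{lem:tail}, the complement of $\mathcal G$ then contributes
\[
O\big(C^2d^2\,13^{3d/2}e^{-C^2d/16}\big)
\]
to the error. For a large absolute constant $C$, this is at most $c_1/2$ for all $d\ge2$. So $\mathcal G$ contributes at least $c_1\ell/2$, and $\risk_m(K)\gtrsim\eps^2\ell/d^2\asymp D(1-K/n)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:multi}}\label{app:multi}

We first construct noise that two or three points cannot cancel without also cancelling the signal. Let $m\in\{2,3\}$ and $k\ge1$. Put $\Gamma\triangleq kr^2$. Let $R\triangleq kr$ if $m=2$, and $R\triangleq\sqrt k\,r$ if $m=3$. Define
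\begin{equation}\label{eq:Psi}
\Psi_0(x)\triangleq\Big(\Gamma,\ \ \Gamma\varphi\big(\tfrac x{2R}\big),\ \ \Gamma\varphi\big(\tfrac x{4R}\big),\ \ \Gamma\varphi\big(\tfrac x{8R}\big),\ \
r\varphi\big(\tfrac x{8kr}\big)x,\ \ \mathbf 1_{\{m=3\}}\varphi\big(\tfrac x{8R}\big)\norm x^2\Big).
\end{equation}
The fifth block lies in $\R^d$ and the others are scalars. Note that $\norm{\Psi_0(x)}\lesssim\Gamma$ for all $x$.

\begin{lemma}[Masking Two or Three Points]\label{lem:three}
For $m\in\{2,3\}$, the map $\Psi_0$ satisfies \eqref{eq:mask} with $\kappa\lesssim1$.
\end{lemma}
\begin{proof}
Write $Y\triangleq\norm{\sum_ia_i\Phi(x_i)}_F$ and $E\triangleq\norm{\sum_ia_i\Psi_0(x_i)}$. We may assume $\norm{x_1}\le2r$, because $Y=0$ if no point lies in that ball. Then one of the three shells $\{2^jR<\norm x<2^{j+1}R\}$, $j=1,2,3$, contains no point. Call the points inside this shell near, and those outside it far. The signal $\Phi$ vanishes at far points. The first four blocks of \eqref{eq:Psi} give
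\[
\Gamma\Big|\sum_{\text{near}}a_i\Big|\le E,\qquad \Gamma\Big|\sum_{\text{far}}a_i\Big|\le2E .
\]
If $x_1$ is the only near point, then $Y\lesssim r^2|a_1|\le E$.

Otherwise there is at most one far point. Delete it, and subtract $\sum_{\text{near}}a_i$ from $a_1$. Each weight changes by $O(E/\Gamma)$, so the sums defining $Y$ and $E$ change by $O(E)$. It therefore suffices to treat near points with $\sum_ia_i=0$. The cutoffs in the last two blocks equal $1$ at near points. Hence $b\triangleq\sum_ia_ix_i$ satisfies $r\norm b\le E$. If two points remain, \eqref{eq:Phi} gives $Y\lesssim r|a_1|\norm{x_1-x_2}=r\norm b\le E$.

If three points remain, we also have $|\sum_ia_i\norm{x_i}^2|\le E$. After scaling and relabelling, $a_1,a_2\ge0$, $a_1+a_2=1$ and $a_3=-1$. With $t\triangleq\norm{x_3}$,
\[
V\triangleq\sum_{i\le2}a_i\norm{x_i-x_3}^2=\sum_{i\le3}a_i\norm{x_i}^2-2x_3^\top b\le E\Big(1+\frac{2t}r\Big).
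\]
If $t\le4r$, a Taylor expansion of $\Phi$ at $x_3$ and \eqref{eq:Phi} give $Y\lesssim r\norm b+V\lesssim E$. If $t>4r$, then $\Phi(x_3)=0$, and each $x_i$ with $\Phi(x_i)\ne0$ has $\norm{x_i-x_3}\ge t/2$. These points have total weight at most $4V/t^2$, so $Y\lesssim r^2V/t^2\lesssim E$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:multi}]
The case $m=1$ follows from Thm.~\ref{thm:one}, since $8d^2\ge n$. Throughout, $\tau\le1$. Write $b=\nabla\eta(0)$ and $B=\nabla^2\eta(0)$.

\medskip\noindent\textbf{Upper bound, two points.}
In scheme (I), $1/M\lesssim\tau$ for $m\in\{2,3\}$. Given $U$, the estimate of $S$ has mean $S[F]$, so \eqref{eq:bias} bounds the bias. Put
\[
\Omega\triangleq\frac{r^2\E\norm b^2}d+\frac{r^4\E\norm B_F^2}{d^2}+\frac{L_2^2r^6}{d^2}.
\]
Lem.~\ref{lem:rem} and \eqref{eq:moments} give $\E\Var_v\eta(rv)\lesssim\Omega$ and $\E(\eta(rv)-\eta(0))^2\lesssim d\,\Omega$. For two nonzero stencil points $x,x'$, averaging over $U$ and $\xi$ gives $\E(\eta(x)-\eta(x'))^2\le4\E\Var_v\eta(rv)$. Thus the expected conditional variance is $O(\Omega/(Mr^4))$ for an off-diagonal entry, and $O(d\,\Omega/(Mr^4))$ for a diagonal one. By Lem.~\ref{lem:scales},
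\[
\E\norm{\hH-H}_F^2\lesssim L_2^2r^2+\frac{\tau d^2\Omega}{r^4}\lesssim L_2^2r^2+\frac{\tau D_g^2}{L_2^2r^2}+\tau D_h .
\]
Taking $L_2^2r^2=D_g\tau^{1/2}$ gives $O(D_g\tau^{1/2})$. The better of this estimator and zero attains $\rho_2$.

\medskip\noindent\textbf{Upper bound, three points.}
In scheme (II), $T(u)=u^\top(H+B)u+O(L_2r)$, and $\E B=0$. Each direction is uniform on the sphere. By \eqref{eq:moments} and Lem.~\ref{lem:scales}, the error is
\[
O\big(d^2L_2^2r^2+d^2\,\E(v^\top Bv)^2/M\big)=O\big(d^2L_2^2r^2+\tau D_t\big).
\]
Let $r\to0$. The best of this estimator, scheme (I) and zero attains $\rho_3$.

\medskip\noindent\textbf{Upper bound, four or more points.}
Each difference in scheme (III) equals $H_{ij}+B_{ij}+O(L_2r)$. Since $\lfloor m/4\rfloor\ge m/8$, we have $M\ge\min\{N,K/(16d^2)\}$. The error is $O(d^2L_2^2r^2+D_h/M)$, which gives $\rho_m$ as $r\to0$.

\medskip
For the lower bounds we may assume $\sigma>0$. In each case we choose $\eps$ and $\Psi$ in \eqref{eq:family} so that the noise is regular, its variance is $O(\sigma^2)$, and
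\begin{equation}\label{eq:goal}
\rho_m\le\eps^2\le D,\qquad \frac{d^4}{N\min\{m,p\}\kappa^2}\gtrsim\rho_m .
\end{equation}
Lem.~\ref{lem:mask} with $\alpha=\eps/d$ then gives $\risk_m(K)\gtrsim\rho_m$.

\medskip\noindent\textbf{Lower bound, four or more points.}
Take $\eps^2=D_h$, $\xi\in\Sym$ and $\Psi=(\eps/d)\Phi$. The noise is regular for the same reason as the signal. Its variance is $O(\eps^2r^4/d^2)$, and $\eps^2r^4/d^2=\sigma^2\eps^6/D_\sigma^3\le\sigma^2$. Condition \eqref{eq:mask} holds with $\kappa=d/\eps$, which gives \eqref{eq:goal}.

\medskip\noindent\textbf{Lower bound, two or three points.}
Take $\eps^2=\rho_m$, $s\triangleq\eps/(d\sqrt\tau)$ and $\Psi=s\Psi_0$, with one truncated Gaussian block for each block of \eqref{eq:Psi}. Lem.~\ref{lem:three} gives $\kappa\lesssim1/s$. Since $d^4s^2/K=\eps^2$, \eqref{eq:goal} holds. It remains to choose $k$.

The variance is $O(s^2\Gamma^2)$. By Lem.~\ref{lem:bump}, the vector block is regular if $\sqrt d\,s\Gamma\le\Lambda(kr)$, and the scalar blocks are regular if $s\Gamma\le\Lambda(R)$. For $m=2$, the first of these implies the second. Now $s\Gamma=\Lambda(r)k/\sqrt{d\tau}$ and $\sigma=D_\sigma^{3/2}/(dL_2^2)$. By \eqref{eq:Lambda}, the conditions on the variance, the vector block and the scalar blocks become, in this order,
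\begin{gather}
k\eps^3\le\tau^{1/2}D_\sigma^{3/2},\label{eq:V}\\
\eps^2\le\tau^{1/2}D_0,\qquad k\ge k_1\triangleq\frac{\eps}{\sqrt{\tau D_1}},\qquad k\ge k_2\triangleq\tau^{-1/4},\label{eq:G}\\
k\eps^4\le d\tau D_0^2,\qquad \eps^2\le d\tau D_1,\qquad k\ge k_3\triangleq\frac1{d\tau}\qquad(m=3\text{ only}).\label{eq:B}
\end{gather}
Choose $k=\max\{k_1,k_2\}$ for $m=2$, and $k=\max\{k_1,k_2,k_3\}$ for $m=3$. Then $k\ge1$.

In both cases $\eps^2\le\tau^{1/2}D_g$. The three terms in the definition of $D_g$ give, respectively, the first inequality of \eqref{eq:G}, inequality \eqref{eq:V} for $k_2$, and inequality \eqref{eq:V} for $k_1$. This settles $m=2$.

For $m=3$ we also have $\eps^2\le\tau\min\{dD_0,dD_1,d^{2/3}D_\sigma\}$. The last term gives \eqref{eq:V} for $k_3$. The middle term gives the second inequality of \eqref{eq:B}, and hence $k_1\le\sqrt d$. The first inequality of \eqref{eq:B} follows from
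\begin{gather*}
k_1\eps^4\le\sqrt d\,\tau D_0^2,\qquad
k_2\eps^4\le\tau^{-1/4}(\tau^{1/2}D_0)(d\tau D_0)\le d\tau D_0^2,\\
k_3\eps^4\le\frac{(d\tau D_0)^2}{d\tau}=d\tau D_0^2 .\qedhere
\end{gather*}
\end{proof}

\subsection{Proof of Thm.~\ref{thm:inv}}\label{app:inv}
\begin{proof}
Clipping is the Frobenius projection onto the convex set $\{X\succeq\omega I\}$. This set contains $H+\lambda I$, so clipping does not increase the distance to it. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ then gives the bound $\omega^{-4}\norm{\hH-H}_F^2$. Both inverses lie between $0$ and $\omega^{-1}I$, which gives the bound $d\omega^{-2}$. With $\omega=\lambda$, Thm.~\ref{thm:multi} yields the minimax upper bound.

For the lower bound, assume $\sigma>0$. Use the family \eqref{eq:family} with the $\eps$ and $\Psi$ chosen in Appx.~\ref{app:one} for $m=1$, and in Appx.~\ref{app:multi} for $m\ge2$. These satisfy \eqref{eq:goal}. Take $\alpha=\min\{\eps/d,\lambda/\sqrt d\}$. Let $C\sqrt d\,\alpha$ be a bound on $\norm A$, and add the known regular function $\langle C\sqrt d\,\alpha I,\Phi(x)\rangle$ to $f_A$. After multiplication by a small absolute constant, we obtain instances with $0\preceq H\preceq\lambda I$. By Lem.~\ref{lem:mask}, every estimator of $H$ has average error $\gtrsim\min\{d\lambda^2,\rho_m\}$ on this family.

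Given any estimator of $(H+\lambda I)^{-1}$, project it onto the convex set $\{(2\lambda)^{-1}I\preceq X\preceq\lambda^{-1}I\}$, which contains the target. Invert the result and subtract $\lambda I$. By the same identity, this estimates $H$ with squared error at most $16\lambda^4$ times that of the original estimator. The lower bound follows.
\end{proof}

\end{document}
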